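# Inner estimation of polytopal density support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ uniform points in a convex polytope of $\mathbb R^d$ with at most $r$ vertices, and we ask for an estimator which is contained in the polytope with probability at least $1-\alpha$. Without this constraint, the rate $(\ln n)/n$ is achievable in every dimension. We prove that with it, for fixed $\alpha$, the minimax rate is $(\ln n)^{\min(r-d-1,\,d-1)}/n$. Each vertex beyond $d+1$ costs one logarithm, until the convex hull becomes optimal at $r=2d$. We also determine the sharp dependence on $\alpha$, and the best rate at each individual polytope. The exponent of that rate is an explicit function of $r$ and of the face lattice, and one estimator attains it at all polytopes of the class.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent points drawn uniformly from an unknown convex polytope $P\subset\mathbb R^d$, $d\ge2$. We want to estimate $P$ from the inside. If $P$ is the set of safe states of a system, for instance, we would like to recover as much of it as possible without ever declaring an unsafe state safe.

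The convex hull of the sample is always contained in $P$. Rényi and Sulanke [16] initiated its study in the plane. In dimension $d$, the expected volume that it misses is of order $(\ln n)^{d-1}/n$, by the work of Dwyer [9] and of Bárány and Larman [3]. The latter compared this volume with that of the wet part, the union of the caps of $P$ of relative volume at most $1/n$. The exact asymptotics of both quantities are proportional to the number of flags of $P$; see Schütt [18] and Bárány and Buchta [2].

Brunel [4] showed that the dimension can be removed from the exponent when $P$ is known to have at most $r$ vertices. The smallest polytope with at most $r$ vertices that contains the sample has risk $O(r(\ln n)/n)$. He also constructed an estimator which adapts to $r$; see [5] for a survey. In Section 3.2 of [4], he remarks that his estimator, in contrast with the convex hull, need not be contained in $P$. The dilated hulls of [17] and [1] give up the inclusion as well.

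Constraints of this kind are familiar elsewhere. Learning without false positives was studied by Natarajan [15]. In selective classification [10], the cost of making no error is measured by the region where the plausible hypotheses disagree [11]. In nonparametric statistics, Low [13] showed that confidence statements adapt less well than estimators, and Cai, Low and Xia [6] gave benchmarks for confidence intervals at individual convex functions.

To our knowledge, however, it has not been asked whether the loss of the inclusion is what makes Brunel's dimension-free rate possible. For estimators contained in $P$ with a given probability, the results above leave the whole range between $1/n$ and $(\ln n)^{d-1}/n$. We show that the minimax rate takes the values
$$\frac1n,\quad \frac{\ln n}{n},\quad\frac{(\ln n)^2}{n},\quad\dots,\quad\frac{(\ln n)^{d-1}}{n}$$
as $r$ goes from $d+1$ to $2d$. For $d\ge3$, the rate $(\ln n)/n$ is therefore compatible with the inclusion if and only if $r\le d+2$.

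Section 2 fixes the notation. In Section 3 we construct an estimator and give the minimax rate, uniformly in the confidence level. In Section 4 we give the optimal rate at each polytope, and show that the same estimator attains it. All proofs are in Section 5.

## 2 Notation and Definitions

A polytope is a compact convex polytope of $\mathbb R^d$ with positive volume. For $r\ge d+1$, $\mathcal P_r$ is the class of all polytopes with at most $r$ vertices, with no restriction on their size or shape. We write $|\cdot|$ for the Lebesgue measure, $\mathbb P_P$ and $\mathbb E_P$ for the law of the sample and its expectation, and $\hat K_n$ for the convex hull of the sample. A set is *vacant* if it contains no sample point.

An estimator is a random set whose indicator is jointly measurable in the point and the sample. (The one we construct is definable in the real exponential field, hence Borel.) For $\alpha\in[0,1/2]$, an estimator $\tilde G_n$ is *$\alpha$-inner on $\mathcal P_r$* if
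$$\mathbb P_P[\tilde G_n\subseteq P]\ge1-\alpha\qquad\text{for all }P\in\mathcal P_r .$$
The corresponding normalized minimax risk is
$$\mathcal Q_{n,\alpha}(\mathcal P_r)=\inf_{\tilde G_n}\ \sup_{P\in\mathcal P_r}\mathbb E_P\left[\frac{|P\triangle\tilde G_n|}{|P|}\right],$$
where the infimum is over the estimators that are $\alpha$-inner on $\mathcal P_r$. For $n\ge3$ and $k\geq 0$, set
$$L=\min\big(n,\ 3+\ln(1/\alpha)\big),\qquad \psi_{n,\alpha}(k)=\frac{(\ln n)^k+(\ln L)^{d-1}}{n}.$$

A *cap* of a polytope $Q$ is a nonempty set $Q_\ell=Q\cap\{\ell<0\}$, where $\ell$ is a nonconstant affine function. Its relative volume and relative height are
$$\mu(Q,\ell)=\frac{|Q_\ell|}{|Q|},\qquad\theta(Q,\ell)=\frac{-\min_Q\ell}{\max_Q\ell-\min_Q\ell}.$$
For a facet $F$ of $P$, $g_F$ is the signed distance to the hyperplane of $F$, nonnegative on $P$. A *flag at a vertex $v$* of $P$ is a chain of faces $P=F_0\supset F_1\supset\dots\supset F_d=\{v\}$ with $\dim F_i=d-i$. The degree of $v$ is the number of edges at $v$.

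A vector $w\in\mathbb R^d$ is *ordered* if $w_1\ge\dots\ge w_d\ge0$. We denote by $\mathcal W$ the set of ordered integer vectors, and by $\|w\|$ the $\ell^1$ norm. We write $\ln_+=\max(\ln,0)$. The signs $\lesssim_\vartheta$, $\gtrsim_\vartheta$ and $\asymp_\vartheta$ hide positive factors that depend only on $\vartheta$.

## 3 Inner estimation of polytopes

### 3.1 Upper bound

We test each candidate polytope, and intersect those that are accepted. Set $A=(4d)^d\binom r{d+1}$. For $Q\in\mathcal P_r$ containing the sample, let $T_n(Q)$ be the smallest $t\ge0$ such that
$$n\,\mu(Q,\ell)\le t+A\ln_+\frac{\theta(Q,\ell)}{\mu(Q,\ell)}\qquad\text{for every vacant cap }Q_\ell .$$
Caps that run along a large facet are few, and receive a bounded allowance. Caps that are concentrated near smaller faces are more numerous, and receive a larger one. The inversion of a multiscale test under a shape constraint follows Dümbgen [7], and the additive correction is modelled on that of Dümbgen and Spokoiny [8].

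Let $t_n$ be the infimum of $T_n(Q)$ over all $Q\in\mathcal P_r$ containing the sample. Let $\tau=A\ln(A^2/\alpha)$, and let $\mathcal C_n$ be the set of those $Q$ with $T_n(Q)\le t_n+\tau$. Our estimator is
$$\hat G_n=\begin{cases}\ \bigcap_{Q\in\mathcal C_n}Q&\text{if }t_n\le A\ln n,\\[1mm] \ \hat K_n&\text{otherwise.}\end{cases}$$
It is convex and affine equivariant, and it contains $\hat K_n$. We make no claim about its computational cost.

**Theorem 1.** *Let $r\ge d+1$, $n\ge3$ and $\alpha\in[0,1/2]$. Then $\hat G_n$ is $\alpha$-inner on $\mathcal P_r$. If $r\le2d$ and $n\ge n_0(d)$, then*
$$\sup_{P\in\mathcal P_r}\mathbb E_P\left[\frac{|P\triangle\hat G_n|}{|P|}\right]\lesssim_d\psi_{n,\alpha}(r-d-1).$$

### 3.2 The logarithmic factors

The following example explains the exponent. Let $P=\operatorname{conv}(0,e_1,\dots,e_d)$ and $r=d+m$, with $1\le m\le d$. Replace the vertex $0$ by the $m$ points $a_1e_1,\dots,a_me_m$, where $0<a_i<1$. The new polytope is in $\mathcal P_r$, and a fraction $a_1\cdots a_m$ of the volume has been removed. If this fraction is $1/n$, the removed piece is vacant with probability bounded away from zero. An inner estimator must then often leave it out. The constraint $a_1\cdots a_m=1/n$ leaves $m-1$ free scales, so there are about $(\ln n)^{m-1}$ essentially different pieces.

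**Theorem 2.** *Let $\alpha\in[0,1/2]$.*

*(i) If $d+1\le r\le2d$ and $n\ge n_0(d)$, then*
$$\mathcal Q_{n,\alpha}(\mathcal P_r)\asymp_d\frac{(\ln n)^{r-d-1}+(\ln L)^{d-1}}{n}.$$

*(ii) If $r\ge2d$ and $n\ge n_0(d,r)$, then*
$$\mathcal Q_{n,\alpha}(\mathcal P_r)\asymp_d r^{\lfloor d/2\rfloor}\,\frac{(\ln n)^{d-1}}{n},$$
*and the convex hull attains this rate.*

Thus the inclusion also changes the dependence on $r$ when $d\geq 4$: the linear factor of [4] is replaced by the maximal number of facets.

On the other hand, raising the confidence level costs very little. For simplices, the rate is $1/n$ for fixed $\alpha>0$, and $(\ln\ln n)^{d-1}/n$ for $\alpha=1/n$. For $d+2\le r<2d$, the rate does not change as long as $\ln L\lesssim(\ln n)^{(r-d-1)/(d-1)}$.

**Remark 1.** The intermediate exponents come from bounding the number of vertices. If the number of facets is bounded instead, one spare facet allows any cap to be removed. The proof of Theorem 2(ii) then gives the exponent $d-1$ at once.

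## 4 Adaptation to the face lattice

We now fix $P\in\mathcal P_r$. Let $s$ be the number of *spare vertices*, that is, $r$ minus the number of vertices of $P$. A vertex of $P$ can then be replaced by $s+1$ points placed on the edges around it. At a vertex of high degree, this removes several caps at the same time, and all of them must be small. The following definition records this constraint.

Let $\Phi=(F_i)$ be a flag at $v$. The *level* of an edge $e$ at $v$ is
$$j_\Phi(e)=\min\{j: e\not\subseteq F_j\}\in\{1,\dots,d\}.$$
Let $W$ be a set of edges at $v$, and let $w$ be ordered. For every flag $\Psi$ at $v$, define an ordered vector $w^\Psi$ by
$$w^\Psi_i=\max\{w_{j_\Phi(e)}:\ e\in W,\ j_\Psi(e)\ge i\},\qquad\max\emptyset=0.\tag{1}$$
Since $w$ is ordered, $w_i^\Psi$ is either $0$ or a fixed coordinate of $w$. Hence
$$\Gamma(\Phi,W)=\{w\text{ ordered}:\ \|w^\Psi\|\ge\|w\|\text{ for every flag }\Psi\text{ at }v\}$$
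is a rational polyhedral cone. We set
$$\kappa(P,r)=\max\ \dim\Gamma(\Phi,W)-1,$$
where the maximum is over all vertices $v$, all flags $\Phi$ at $v$, and all sets $W$ of at most $s+1$ edges at $v$. This integer depends only on $r$ and on the face lattice of $P$.

**Theorem 3.** *Let $P\in\mathcal P_r$, $\kappa=\kappa(P,r)$, $n\ge n_0(P,r)$ and $\alpha\in[0,1/2]$. Then*
$$\mathbb E_P\big[|P\triangle\hat G_n|\big]\lesssim_{P,r}\psi_{n,\alpha}(\kappa).$$
*Conversely, every estimator $\tilde G_n$ which is $\alpha$-inner on $\mathcal P_r$ satisfies*
$$\mathbb E_P\big[|P\setminus\tilde G_n|\big]\gtrsim_{P,r}\psi_{n,\alpha}(\kappa).$$

The lower bound holds at $P$ itself, even for an estimator designed for this particular $P$. The estimator $\hat G_n$ uses only $r$ and $\alpha$.

**Theorem 4.** *Let $P\in\mathcal P_r$ have $s$ spare vertices, and let $\kappa=\kappa(P,r)$.*

*(i) We have $0\le\kappa\le\min(s,d-1)$. If $P$ has a vertex of degree $d$, then $\kappa=\min(s,d-1)$.*

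*(ii) If $P$ has a vertex of degree at most $s+1$, then $\kappa=d-1$.*

*(iii) We have $\kappa\ge1$ if and only if there are a vertex $v$ and at most $s+1$ edges at $v$ such that every facet through $v$ contains one of them.*

*(iv) If $d=3$, then $\kappa$ is given by the following table.*

| smallest degree of a vertex | $s=0$ | $s=1$ | $s=2$ | $s\ge3$ |
|---|---|---|---|---|
| 3 (e.g. the cube) | 0 | 1 | 2 | 2 |
| 4 (e.g. the octahedron) | 0 | 1 | 1 | 2 |
| 5 (e.g. the icosahedron) | 0 | 0 | 1 | 2 |

For fixed $\alpha>0$, the rate is therefore $1/n$ at every polytope with exactly $r$ vertices. The logarithms appear only when $r$ overstates the number of vertices. Taking $r$ large in Theorems 3 and 4(ii), we see that the adaptation to $r$ obtained in [4] has no inner counterpart.

**Corollary 1.** *If $\tilde G_n$ is $\alpha$-inner on $\mathcal P_r$ for all $r$, then for every polytope $P$ and all $n\ge n_0(P)$,*
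$$\mathbb E_P\big[|P\setminus\tilde G_n|\big]\gtrsim_P\frac{(\ln n)^{d-1}}n .$$

**Remark 2.** Let $\hat G_n^+=\bigcup_{Q\in\mathcal C_n}Q$. By Lemma 2 below, $\hat G_n\subseteq P\subseteq\hat G_n^+$ with probability at least $1-\alpha$. By Lemmas 2 and 8, $|\hat G_n^+\setminus P|=O(1/n)$ in probability, for fixed $P$ and $\alpha>0$. So the logarithms affect only the inner side of this confidence band.

## 5 Proofs

By scaling, we assume throughout that $|P|=1$. The letters $c$ and $C$ denote positive constants which may change from line to line. In Sections 5.1 and 5.2, all constants depend on $d$ and $r$ only.

### 5.1 Preliminary lemmas

We use two elementary facts. First, if $u$ runs through a geometric progression of ratio $2$, then for $a,b>0$ and $0\le k\le d$,
$$\sum_u u\,e^{-au}\big(1+\ln_+(b/u)\big)^k\lesssim\frac{(1+\ln_+(ab))^k}{a}.\tag{2}$$
This follows from $1+\ln_+(b/u)\le(1+\ln_+(ab))(1+\ln_+(1/(au)))$.

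Second, for a convex body $D'$ and $\lambda\ge1$, set $D'[\lambda]=D'+d\lambda(D'-D')$. Since $|D'-D'|\le4^d|D'|$, this convex set has volume $\lesssim\lambda^d|D'|$. For every convex body $D$,
$$|D|\le\lambda|D\cap D'|\quad\Longrightarrow\quad D\subseteq D'[\lambda].\tag{3}$$
Indeed, let $z\in K=D\cap D'$ and $x\in D$, $x\ne z$. Let $b$ be the length of a longest chord of $K$ parallel to $x-z$, and let $\sigma$ be the $(d-1)$-volume of the projection of $K$ in this direction. Then $|K|\le b\sigma$, while Steiner symmetrization gives $|D|\ge\sigma\operatorname{dist}(x,z)/d$. Hence $\operatorname{dist}(x,z)\le d\lambda b$, that is, $x-z\in d\lambda(K-K)$.

Fix a triangulation of $P\in\mathcal P_r$ without new vertices. It has at most $M=\binom r{d+1}$ simplices. A *corner* is one of these simplices $S$, together with an ordering $(z_0,\dots,z_d)$ of its vertices. The *box* of type $w\in\mathcal W$ in this corner is
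$$R=\Big\{z_0+\sum_{i=1}^dx_i(z_i-z_0):\ 0\le x_i\le\frac{2^{-w_i}}{2d}\Big\}\subseteq S .$$
Its volume is $d!\,(2d)^{-d}|S|\,2^{-\|w\|}\le |S|\,2^{-\|w\|}/d$.

**Lemma 1.** *For every cap $P_\ell$ there is a box $R$, with corner $(z_i)$ and type $w$, such that $h=-\ell(z_0)>0$ and:*

*(a) $\ell\big(z_0+\sum_i x_i(z_i-z_0)\big)\le-h+h\sum_i2^{w_i}x_i$ whenever all $x_i\ge0$;*

*(b) $|P_\ell|\le A|R|$ and $R\subseteq P_\ell\subseteq R[A]$;*

*(c) $\theta(P,\ell)/\mu(P,\ell)\ge2^{w_2+\dots+w_d}/A$.*

*Moreover:*

*(d) a convex body $D$ contains $\lesssim(1+\ln_+(|D|/u))^{d-1}$ boxes with a given corner and a given volume $u$.*

*Proof.* Choose $S$ with $|S\cap P_\ell|\ge|P_\ell|/M$. Order its vertices so that $\ell(z_0)=-h$ is minimal and $c_i=\ell(z_i)+h$ is nonincreasing for $1\le i\le d$. Let $b_i=\min(1,h/c_i)$, and choose integers $w_i$ with $b_i/2<2^{-w_i}\le b_i$. Then $w\in\mathcal W$ and $c_i\le h2^{w_i}$. This gives (a), and hence $R\subseteq P_\ell$. On $S\cap P_\ell$ we have $0\le x_i\le b_i$, so $|S\cap P_\ell|\le(4d)^d|R|$. With (3), this gives (b).

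Let $\omega=\max_P\ell-\min_P\ell$. By convexity, the density of $\ell(X_1)$ is at most $d/\omega$. Since $\ell(S)$ is an interval of length $c_1$, we get $|S|\le dc_1/\omega$. Therefore
$$\theta(P,\ell)\ge h/\omega\ge2^{-w_1}c_1/\omega\ge2^{-w_1}|S|/d.$$
As $\mu(P,\ell)\le A|S|2^{-\|w\|}/d$, (c) follows.

For (d), let $\bar w_i$ be the smallest value of $w_i$ among the boxes in question. Then $D$ contains the simplex with vertices $z_0$ and $z_0+2^{-\bar w_i}(z_i-z_0)/(2d)$, $1\le i\le d$. So each of these boxes satisfies $\prod_i2^{w_i-\bar w_i}\le d!\,|D|/u$. Each of $w_2,\dots,w_d$ thus takes at most $1+\log_2(d!\,|D|/u)$ values, and together they determine $w_1$. ∎

Every point of $P\setminus\hat K_n$ lies in a vacant cap, hence in $R[A]$ for a vacant box $R$. By (d) with $D=P$, and by (2), we recover the classical bound
$$\mathbb E_P\big[|P\setminus\hat K_n|\big]\lesssim\sum_R|R|e^{-n|R|}\lesssim\frac{(1+\ln n)^{d-1}}n\qquad(n\ge1).\tag{4}$$

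**Lemma 2.** *For all $P\in\mathcal P_r$ and $t\ge0$, we have $\mathbb P_P[T_n(P)>t]\le A^2e^{-t/A}$.*

*Proof.* We may assume $t\ge A(1+\ln A)$, since otherwise the bound exceeds $1$. If $T_n(P)>t$, then by Lemma 1(b) and (c) there is a vacant box with
$$n|R|>\zeta:=t/A-\ln A+(w_2+\dots+w_d)\ln2\ \ge1 .$$
Fix the corner and $w_2,\dots,w_d$. A union bound over $w_1$ gives probability at most
$$\sum_{j\ge0}e^{-2^j\zeta}\le2e^{-\zeta}=2Ae^{-t/A}2^{-w_2-\dots-w_d}.$$
Summing over $w_2,\dots,w_d$ and over the corners, we obtain at most $2^d(d+1)!\,MAe^{-t/A}\le A^2e^{-t/A}$. ∎

Let $f=\binom rd$, which bounds the number of facets of a polytope of $\mathcal P_r$.

**Lemma 3.** *If $P,Q\in\mathcal P_r$ contain the sample, then*
$$|P\setminus Q|\le f\,\frac{T_n(P)+A\ln n}{n},\qquad|Q\setminus P|\le f\,\frac{T_n(Q)+A\ln n}{n}\,|Q| .$$
*In particular, $|Q|\le2$ if $f(T_n(Q)+A\ln n)\le n/2$.*

*Proof.* A vacant cap of $Q$ has $\theta\le1$. So either $\mu<1/n$ or $\theta/\mu\le n$, and in both cases $n\mu\le T_n(Q)+A\ln n$. The set $Q\setminus P$ is covered by the vacant caps of $Q$ that the facets of $P$ cut off. This proves the second inequality, and the first is symmetric. ∎

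We now make some reductions, which are common to the upper bounds of Theorems 1 and 3. Let $n$ be large. Since $\tau\ge1$, there is $Q^*\in\mathcal C_n$ with $T_n(Q^*)\le t_n+1$. Applying Lemma 3 to $Q^*$ when $t_n\le A\ln n$, we see that in all cases
$$|\hat G_n\setminus P|\lesssim(\ln n)/n.\tag{5}$$
By (4) and (5), the risk of $\hat G_n$ is $\lesssim(\ln n)^{d-1}/n$. This proves the upper bounds when $\ln(1/\alpha)\ge c_0n$, for any fixed $c_0\in(0,1]$, because then $\ln L\gtrsim\ln n$. So we may assume that
$$\ln(1/\alpha)\le c_0n,\quad\text{and hence}\quad\tau\lesssim L,\tag{6}$$
with a constant $c_0$ as small as we wish.

Finally, let $\Omega_n=\{T_n(P)\le A\ln n\}$. By Lemma 2 and (5), the complement of $\Omega_n$ contributes $O(1/n)$ to the risk. On $\Omega_n$, we have $\hat G_n=\bigcap_{Q\in\mathcal C_n}Q$, and $T_n(Q)\le T_n(P)+\tau$ for all $Q\in\mathcal C_n$.

### 5.2 Proof of Theorem 1

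By Lemma 2, $T_n(P)\le\tau$ with probability at least $1-\alpha$. On this event $P\in\mathcal C_n$, so $\hat G_n\subseteq P$. Thus $\hat G_n$ is $\alpha$-inner.

Write $r=d+m$. The case $m=d$ follows from (4) and (5). If $m=1$, all polytopes of the class are affinely equivalent, so the bound follows from Theorems 3 and 4(i), whose proofs do not use Theorem 1. We assume from now on that $2\le m\le d-1$. By (5), it suffices to bound $|P\setminus\hat G_n|$ on $\Omega_n$.

The exponent comes from the next lemma.

**Lemma 4.** *Let $Q\in\mathcal P_{d+m}$, $m\le d$, and let $\ell\ge0$ be the inequality of a facet of $Q$. For all $h>0$ and $\lambda\ge1$,*
$$|Q\cap\{\ell\le\lambda h\}|\le\lambda^m\,|Q\cap\{\ell\le h\}| .$$

*Proof.* At most $m$ vertices of $Q$ lie off the hyperplane $\{\ell=0\}$. Triangulate $Q$ without new vertices. Each simplex has a vertex $z$ on the hyperplane. Consider the affine map which fixes the vertices of this simplex that lie on the hyperplane, and sends each other vertex $q$ to $z+(q-z)/\lambda$. It maps the simplex into itself, divides $\ell$ by $\lambda$, and has determinant at least $\lambda^{-m}$. This proves the inequality in each simplex, and we add up. ∎

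**An envelope for the candidates.** By Lemma 3 and (6), on $\Omega_n$ every $Q\in\mathcal C_n$ satisfies
$$|P\triangle Q|\le\delta:=C(L+\ln n)/n,$$
and we may assume that $\delta$ is below any fixed constant. For each facet $F$ of $P$, choose $h_F>0$ with $|P\cap\{g_F<h_F\}|=(2^d+2)\delta$. Set
$$P^+=\bigcap_F\{g_F\ge-h_F\},\qquad P^-=\bigcap_F\{g_F\ge h_F\}.$$
Suppose that some $q\in Q$ has $g_F(q)<-h_F$. The midpoints between $q$ and the points of $Q\cap P\cap\{g_F<h_F\}$ then form a subset of $Q\setminus P$ of volume at least $2^{-d}(2^d+1)\delta>\delta$. This is impossible, so $Q\subseteq P^+$.

Since $(P^++P^-)/2\subseteq P$, the Brunn–Minkowski inequality gives $|P^+||P^-|\le1$. Also $|P^-|\ge1-f(2^d+2)\delta$, and therefore $|P^+\setminus P|\lesssim\delta$. Thus $P^+\setminus P$ is covered by the deterministic convex sets $D_F=P^+\cap\{g_F\le0\}$, each of volume $\lesssim\delta$.

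Now let $x\in P\setminus\hat G_n$. There are $Q\in\mathcal C_n$ and a facet inequality $\ell\ge0$ of $Q$ with $\ell(x)<0$. Let $R$, $w$ and $h$ be given by Lemma 1. Then $R$ is vacant, $|R|\le\delta$ and $x\in R[A]$. Put $Z=\{\ell\le h\}$. The homothety of center $z_0$ and ratio $1/2$ maps $P\cap Z$ into $P\cap\{\ell\le0\}$, so
$$|P\cap Z|\le2^dA|R|.$$
We distinguish two cases.

**First case: $|(P^+\setminus P)\cap Z|\le|R|$.** Then $|Q\cap Z|\le A'|R|$, with $A'=2^dA+1$. Let $\lambda=2^{w_{m+1}}$, and let $R'$ be obtained from $R$ by multiplying its first $m+1$ sides by $\lambda$, keeping $z_0$ fixed. Then $R'\subseteq S$ and $|R'|=\lambda^{m+1}|R|$. By Lemma 1(a), $\ell\le\lambda h$ on $R'$. Lemma 4 yields
$$|\hat K_n\cap R'|\le|Q\cap\{\ell\le\lambda h\}|\le A'\lambda^m|R|=\frac{A'}\lambda|R'| .$$
Cut $R'$ into $3^d$ congruent cells by trisecting its sides. If none of the $2^d$ cells at the vertices of $R'$ is vacant, then $\hat K_n$ contains the central cell. This forces $\lambda\le3^dA'$.

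Define $E_R$ as the event that $R$ is vacant if $\lambda\le3^dA'$, and as the event that one of these $2^d$ cells is vacant otherwise. We have shown that $E_R$ occurs. Its definition depends only on the box, and
$$\mathbb P_P[E_R]\le2^d\exp\big(-cn2^{w_{m+1}}|R|\big).$$
Fix a corner, the value $k=w_{m+1}$ and the volume $u=|R|$. The coordinates $w_{m+2},\dots,w_d$ are at most $k$. The coordinates $w_2,\dots,w_m$ are at most $\log_2(1/u)$, and $w_1$ is determined by the others. So there are $\lesssim(1+k)^d(1+\ln(1/u))^{m-1}$ such boxes. By (2), the expected volume of the points $x$ in the first case is at most
$$\sum_R|R[A]|\,\mathbb P_P[E_R]\lesssim\sum_{k\ge0}(1+k)^d\,\frac{(k+\ln n)^{m-1}}{2^kn}\lesssim\frac{(\ln n)^{m-1}}n .$$

**Second case: $|(P^+\setminus P)\cap Z|>|R|$.** Let $u=|R|$. The convex body $D=P^+\cap Z$ contains $R$ and has volume $\lesssim\delta$. It meets some $D_F$ in volume at least $u/f$. By (3),
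$$R\subseteq D_F[C\delta/u].$$
For given $F$ and $u$, this is a deterministic convex set of volume $\lesssim(\delta/u)^{d+1}u$. By Lemma 1(d), $R$ belongs to a deterministic family that has $\lesssim(1+\ln(\delta/u))^{d-1}$ boxes for each corner and each volume $u\le\delta$. Since $R$ is vacant, (2) bounds the expected volume of the points $x$ in the second case by a constant times
$$\frac{(1+\ln_+(n\delta))^{d-1}}n\lesssim\frac{(\ln L)^{d-1}+(\ln\ln n)^{d-1}}n .$$
As $m\ge2$, we have $(\ln\ln n)^{d-1}\lesssim(\ln n)^{m-1}$. The two cases together prove Theorem 1. ∎

### 5.3 Proof of Theorem 2

All our lower bounds rest on the following comparison.

**Lemma 5.** *Let $\tilde G_n$ be $\alpha$-inner on $\mathcal P_r$, let $Q\in\mathcal P_r$ and let $x\notin Q$. Then*
$$\mathbb P_P[x\notin\tilde G_n]\ge|P\cap Q|^n-\alpha|Q|^n .$$
*If $Q\subseteq P$, the right side is at least $|Q|^n/2$.*

*Proof.* The samples in $Q^n$ for which $x\in\tilde G_n$ form a set of Lebesgue measure at most $\alpha|Q|^n$. All other samples in $(P\cap Q)^n$ give $x\notin\tilde G_n$. ∎

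The upper bound in (i) is Theorem 1. The lower bound follows from Theorems 3 and 4(i), applied to a simplex; their proofs do not use Theorem 2. The same argument gives the lower bound in (ii) for $2d\le r<(d+1)^2$.

Let $r\ge(d+1)^2$, and let $P$ be a cyclic polytope with $p=\lfloor r/(d+1)\rfloor$ vertices. It has $\gtrsim_d r^{\lfloor d/2\rfloor}$ facets, hence at least as many flags. Any $d+1$ of its vertices are affinely independent. For large $n$, a cap of volume at most $1/n$ therefore contains at most $d$ vertices. Removing it leaves a polytope with at most $p+dp\le r$ vertices. By Lemma 5, each point of such a cap is missed by $\tilde G_n$ with probability at least $1/8$.

Schütt [18] proved that, in a polytope of volume one, the union of the caps of volume at most $\varepsilon$ has volume
$$(1+o(1))\,\frac{\operatorname{flag}(P)}{d!\,d^{d-1}}\ \varepsilon\Big(\ln\frac1\varepsilon\Big)^{d-1}\qquad(\varepsilon\to0),$$
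where $\operatorname{flag}(P)$ is the number of flags. The lower bound in (ii) follows by Fubini's theorem.

The upper bound in (ii) is standard. By the upper bound theorem [14], a pulling triangulation of the boundary of $P\in\mathcal P_r$ has $\lesssim_d r^{\lfloor d/2\rfloor}$ simplices. Cone them from an interior point. Let $S$ be one of the resulting simplices, and let $n_S$ be the number of sample points in $S$. Applying (4) in $S$, conditionally on $n_S$, we get
$$\mathbb E_P\big[|S\setminus\hat K_n|\big]\lesssim_d|S|\,(\ln n)^{d-1}\,\mathbb E_P\Big[\frac1{n_S+1}\Big]\le\frac{(\ln n)^{d-1}}{n}.$$
Summing over $S$ completes the proof. ∎

### 5.4 Proof of Theorem 3

In this section the constants may depend on $P$ and $r$, and $n$ is large.

**Caps and flags.** As in [18, 2], we sort the caps of $P$ according to flags. For a proper nonempty face $G$, let $y_G=\sum_{F\supseteq G}g_F$, where the sum is over the facets containing $G$. On $P$, this function is nonnegative and vanishes exactly on $G$. For a flag $\Phi=(F_i)$ at $v$, write $y_i=y_{F_i}$, so that $0\le y_1\le\dots\le y_d$ on $P$. For $w\in\mathcal W$ and $\gamma>0$, set
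$$N_{\Phi,w}=\sum_{i=1}^d2^{w_i}y_i,\qquad B(\Phi,w,\gamma)=P\cap\{N_{\Phi,w}<\gamma\}.$$
The function $N_{\Phi,w}$ is affine, vanishes at $v$ and is $C2^{w_1}$-Lipschitz. For an edge $e$ at $v$, let $v_e$ be its other endpoint. Then $y_i(v_e)>0$ exactly when $i\ge j_\Phi(e)$. Consequently,
$$N_{\Phi,w}(v_e)\asymp2^{w_{j_\Phi(e)}},\qquad N_{\Phi,w}(x)\ge y_d(x)\gtrsim\operatorname{dist}(x,v)\quad(x\in P).\tag{7}$$

**Lemma 6.** *Fix $\Phi$ and $\gamma$. The sets $B(\Phi,w,\gamma)$, $w\in\mathcal W$, have volume $\lesssim 2^{-\|w\|}$, and they contain pairwise disjoint sets of volume $\gtrsim 2^{-\|w\|}$. The constants may depend on $\gamma$.*

*Proof.* Choose $z_j\in F_{j-1}\setminus F_j$. The matrix $(y_i(z_j))$ is lower triangular with positive diagonal. So $(y_1,\dots,y_d)$ is a system of affine coordinates, and the upper bound follows. The point with coordinates $y$ is $v+\sum_j\lambda_j(z_j-v)$, where
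$$\lambda_j=y_j/y_j(z_j)+O\Big(\sum_{i<j}|y_i|\Big).$$
For a small constant $\beta>0$, consider the sets
$$\{\beta^{d+1-i}2^{-w_i-1}<y_i<\beta^{d+1-i}2^{-w_i},\ i=1,\dots,d\},\qquad w\in\mathcal W.$$
They are disjoint and have volume $\asymp2^{-\|w\|}$. On each of them, $y_i\le2\beta y_j$ for $i<j$. Hence $\lambda_j\ge0$, $\sum_j\lambda_j\le1$ and $N_{\Phi,w}<d\beta\le\gamma$, so the set lies in $B(\Phi,w,\gamma)$. ∎

**Lemma 7.** *Let $\ell$ be a nonconstant affine function with $\min_P\ell=-1$. There are a flag $\Phi$, at a vertex where $\ell=-1$, and $w\in\mathcal W$, such that $\ell$ is $C2^{w_1}$-Lipschitz, $1+\ell\le N_{\Phi,w}$ on $P$, and*
$$B(\Phi,w,1)\subseteq P_\ell\subseteq B(\Phi,w,C).$$

*Proof.* The function $1+\ell$ is nonnegative on $P$ and vanishes on a proper face $G$. Subtract from it the largest multiple of $y_G$ that keeps it nonnegative on $P$. The face on which it vanishes becomes strictly larger. Repeat until the function is zero, and complete the resulting chain of faces to a flag $\Phi$. This gives $1+\ell=\sum_ic_iy_i$ with $c_i\ge0$.

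Let $b_i=\min(1,\min_{j\ge i}1/c_j)$, and choose $w\in\mathcal W$ with $b_i/2<2^{-w_i}\le b_i$. Then $c_i\le2^{w_i}$, which gives all the claims except the last inclusion. On $P_\ell$, we have $y_i\le C$ and $y_i\le y_j<1/c_j$ for $j\ge i$. Hence $y_i\lesssim2^{-w_i}$ there. ∎

**Lower bound: the term $(\ln n)^\kappa/n$.** Choose $v$, $\Phi$ and $W$ with $\#W\le s+1$ such that $\Gamma=\Gamma(\Phi,W)$ has dimension $\kappa+1$. Here $\kappa\geq0$, by Theorem 4(i). The cone contains linearly independent integer vectors $\omega_0,\dots,\omega_\kappa$. In a combination $\sum_ik_i\omega_i$ with nonnegative integer coefficients, choose $k_1,\dots,k_\kappa\le c\ln n$ freely, and then adjust $k_0$. This gives $\gtrsim(\ln n)^\kappa$ integer vectors $w\in\Gamma$ with
$$\log_2n\le\|w\|\le\log_2n+C.$$
For such a $w$, let $Q\subseteq P$ be the convex hull of the vertices of $P$ other than $v$, and of the points
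$$x_e=v+2^{-w_{j_\Phi(e)}}(v_e-v),\qquad e\in W .$$
It has at most $r$ vertices. By (7), $N_{\Phi,w}\ge\gamma$ on $Q$, for a constant $\gamma>0$. So $Q$ is disjoint from $B(\Phi,w,\gamma)$.

The set $P\setminus Q$ is covered by a bounded number of caps $P_\ell$ with $\ell\ge0$ on $Q$. Normalize such an $\ell$ by $\min_P\ell=-1$, and let $\Psi$ and $w'$ be given by Lemma 7. The flag $\Psi$ is at $v$, since $\ell\ge0$ at the other vertices. For $e\in W$, (7) gives
$$1\le1+\ell(x_e)\le N_{\Psi,w'}(x_e)\lesssim2^{\,w'_{j_\Psi(e)}-w_{j_\Phi(e)}} .$$
As $w'$ is ordered, (1) shows that $w'_i\ge w_i^\Psi-C$ for all $i$. Since $w\in\Gamma$,
$$|P_\ell|\lesssim2^{-\|w'\|}\lesssim2^{-\|w^\Psi\|}\le2^{-\|w\|}\le1/n .$$
Hence $|Q|\ge1-C/n$, and in particular $Q\in\mathcal P_r$. By Lemma 5, every point of $B(\Phi,w,\gamma)$ is missed by $\tilde G_n$ with probability $\gtrsim1$. By Lemma 6, these sets cover a volume $\gtrsim(\ln n)^\kappa/n$.

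**Lower bound: the term $(\ln L)^{d-1}/n$.** By the previous step, we may assume that $L$ exceeds a large constant. Fix any flag $\Phi$. Choose integers
$$\frac{\log_2L}{2d}\ge w_2\ge\dots\ge w_d\ge0,$$
and define $w_1$ by $w_1+\dots+w_d=\lceil\log_2n\rceil$. There are $\gtrsim(\ln L)^{d-1}$ choices. Each of them satisfies $2^{w_2-w_1}\le\eta:=\sqrt L/n\le1$, so $w\in\mathcal W$. We have
$$\{N_{\Phi,w}\ge1\}=\{y_1\ge\varphi\},\qquad\varphi=2^{-w_1}-\sum_{i\ge2}2^{w_i-w_1}y_i,$$
and $|\varphi|\lesssim\eta$ on $P$. Let $\Theta$ be the shear $(y_1,\dots,y_d)\mapsto(y_1+\varphi,y_2,\dots,y_d)$. Fix $z$ in the relative interior of the facet $F_1$, and put
$$P'=z+(1+C_1\eta)(P-z),\qquad Q=\Theta(P').$$
Then $Q\in\mathcal P_r$, $|Q|=(1+C_1\eta)^d$, and $Q\subseteq\{N_{\Phi,w}\ge1\}$.

If $x\in P$ and $N_{\Phi,w}(x)\ge1$, then $\Theta^{-1}x$ satisfies $y_1\ge0$ and is within distance $O(\eta)$ of $P$. In passing from $P$ to $P'$, every facet other than $F_1$ moves outward by $\gtrsim C_1\eta$. So $\Theta^{-1}x\in P'$ if $C_1$ is a large enough constant. Thus $P\cap Q=P\setminus B(\Phi,w,1)$.

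Since $\alpha\le e^{3-L}$, Lemma 5 shows that every point of $B(\Phi,w,1)$ is missed with probability at least
$$(1-C/n)^n-\exp\big(3-L+dC_1\sqrt L\big)\gtrsim1 .$$
By Lemma 6, these sets cover a volume $\gtrsim(\ln L)^{d-1}/n$. This proves the lower bound.

**Upper bound.** We first show that an accepted polytope cannot extend far beyond $P$.

**Lemma 8.** *Let $1\le t\le cn$, with $c$ small enough. If $Q\in\mathcal P_r$ contains the sample and $T_n(P),T_n(Q)\le t$, then every point of $Q$ is within distance $Ct/n$ of $P$.*

*Proof.* Let $F$ be a facet of $P$, with inner unit normal $\nu$. Fix a $(d-1)$-dimensional ball $U\subset F$ and $\rho>0$, such that $P$ coincides with $\{g_F\ge0\}$ within distance $2\rho$ of $U$. Let $\xi=C_2t/n$, where $C_2$ is a large constant. We take $c\le \rho/C_2$, so that $\xi\le\rho$.

We claim that $U+\xi\nu\subseteq\hat K_n$. Otherwise, a hyperplane through some $x\in U+\xi\nu$ cuts off a vacant cap of $P$. Its Euclidean height $h$ is at least $\xi$, because $P$ contains the ball of radius $\xi$ around $x$. Its base contains half of a $(d-1)$-dimensional ball of radius $\rho$. So $\mu\gtrsim h$ and $\theta\lesssim h$. The bound $T_n(P)\le t$ then gives $n\xi\lesssim t$, with a constant independent of $C_2$. This is a contradiction if $C_2$ is large.

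Now let $h=-\min_Qg_F$, and suppose that $h\ge\xi$. The polytope $Q$ contains the cone with base $U+\xi\nu$ and apex at a point where $g_F=-h$. Therefore the vacant cap $Q\cap\{g_F<0\}$ has volume $\gtrsim h$. By Lemma 3, $|Q|\le2$ and $|Q\cap P|\ge1/2$, and the latter bounds the widths of $Q$ from below. So this cap also has $\mu\gtrsim h$ and $\theta\lesssim h$, and $T_n(Q)\le t$ gives $h\lesssim t/n$.

We have shown that $g_F\ge-Ct/n$ on $Q$, for every facet $F$. Hence $Q$ lies in a dilate of $P$ of ratio $1+O(t/n)$ about an interior point. ∎

We work on $\Omega_n$ and assume (6). Lemma 8, applied to $Q^*$, gives $|\hat G_n\setminus P|\lesssim(1+T_n(P))/n$. By Lemma 2, this has expectation $O(1/n)$.

It remains to bound $|P\setminus\hat G_n|$. By Lemmas 8 and 3, every $Q\in\mathcal C_n$ lies within distance
$$\eta=C(\tau+T_n(P))/n$$
of $P$, and satisfies $|P\setminus Q|\lesssim(\ln n)/n$. We may assume that $\eta$ is below any fixed constant.

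Let $3\rho$ be the smallest distance between two vertices of $P$. Let $v'$ be a vertex of $P$ and $\varepsilon$ a small constant. For large $n$, $Q$ meets $P\cap\{y_{\{v'\}}<\varepsilon\}$, so $Q$ has a vertex where $y_{\{v'\}}<\varepsilon$. By (7), this vertex is within distance $O(\varepsilon+\eta)\le\rho$ of $v'$. As this holds for every $v'$, *at most $s+1$ vertices of $Q$ are within distance $\rho$ of any given vertex of $P$.*

Let $x\in P\setminus\hat G_n$. Choose $Q\in\mathcal C_n$ and a facet inequality $\ell\ge0$ of $Q$ with $\ell(x)<0$ and $\min_P\ell=-1$. Let the flag $\Phi$, at a vertex $v$, and the vector $w$ be given by Lemma 7. Then $x\in B(\Phi,w,C)$, a set of volume $\lesssim2^{-\|w\|}$, and $B(\Phi,w,1)$ is vacant. Let $c_1$ be a small constant. We distinguish two cases.

**First case: $2^{w_1}\eta\le c_1$.** For a vertex $q$ of $Q$, let $q'$ be the nearest point of $P$. If $q$ is within distance $\rho$ of $v$, write
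$$q'=v+\sum_e\lambda_e(v_e-v),\qquad\lambda_e\ge0,$$
where $e$ runs over the edges at $v$. Since $\ell(q)\ge0$ and $\ell$ is $C2^{w_1}$-Lipschitz,
$$\tfrac12\le1+\ell(q')\le N_{\Phi,w}(q')\lesssim\sum_e\lambda_e2^{w_{j_\Phi(e)}} .$$
So there is an edge $e=e(q)$ with $\lambda_e\gtrsim2^{-w_{j_\Phi(e)}}$. Let $W$ be the set of the edges $e(q)$. Then $\#W\le s+1$.

Let $\Psi$ be any flag at $v$. For $q$ as above and $e=e(q)$, (7) and (1) give
$$N_{\Psi,w^\Psi}(q')\gtrsim\lambda_e2^{w^\Psi_{j_\Psi(e)}}\ge\lambda_e2^{w_{j_\Phi(e)}}\gtrsim1 .$$
For the other vertices $q$ of $Q$, the second part of (7) also gives $N_{\Psi,w^\Psi}(q')\gtrsim1$. These constants do not depend on $c_1$. As $w_1^\Psi\le w_1$, replacing $q'$ by $q$ changes $N_{\Psi,w^\Psi}$ by $O(c_1)$. For small $c_1$, we therefore have $N_{\Psi,w^\Psi}\ge\gamma$ on $Q$, with a constant $\gamma>0$. Hence the following event occurs:
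$$E(\Phi,W,w)=\{B(\Phi,w,1)\text{ and all the sets }B(\Psi,w^\Psi,\gamma)\text{ are vacant}\}.$$

Fix $\Phi$ and $W$, and let $k(w)=\max\big(0,\max_\Psi(\|w\|-\|w^\Psi\|)\big)$. By Lemma 6,
$$\mathbb P_P[E(\Phi,W,w)]\le\exp\big(-cn2^{k(w)-\|w\|}\big).$$
Hoffman's theorem [12] states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So $w$ is within distance $Ck(w)$ of $\Gamma=\Gamma(\Phi,W)$. If $\Gamma\neq\{0\}$ and $\|w\|=j$, rescaling shows that $w$ is also within distance $Ck(w)$ of $\Gamma\cap\{\|\cdot\|=j\}$. This set is $j$ times a fixed compact convex set of dimension at most $\kappa$. Hence there are $\lesssim(1+k)^d(1+j)^\kappa$ vectors $w\in\mathcal W$ with $k(w)=k$ and $\|w\|=j$. The same bound is clear if $\Gamma=\{0\}$.

There are boundedly many pairs $(\Phi,W)$. By (2), the expected volume of the points $x$ in the first case is at most a constant times
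$$\sum_{k,j\ge0}(1+k)^d(1+j)^\kappa\,2^{-j}e^{-cn2^{k-j}}\lesssim\sum_{k\ge0}(1+k)^d\frac{(k+\ln n)^\kappa}{2^kn}\lesssim\frac{(\ln n)^\kappa}n .$$

**Second case: $2^{w_1}\eta>c_1$.** Let $k=\lfloor T_n(P)\rfloor$. Then $2^{-w_1}\le b_k:=C(\tau+k+1)/n$. Given $u=2^{-\|w\|}$, this means that $w_2+\dots+w_d\le\log_2(b_k/u)$. So there are $\lesssim(1+\ln_+(b_k/u))^{d-1}$ possible vectors $w$. By the Cauchy–Schwarz inequality and Lemmas 2 and 6, for fixed $k$, $\Phi$ and $w$,
$$\mathbb P_P\big[T_n(P)\ge k,\ B(\Phi,w,1)\text{ is vacant}\big]\lesssim e^{-k/(2A)}e^{-cnu}.$$
By (2) and (6), the expected volume of the points $x$ in the second case is at most a constant times
$$\sum_{k\ge0}e^{-k/(2A)}\,\frac{(1+\ln_+(nb_k))^{d-1}}n\lesssim\frac{(\ln L)^{d-1}}n .$$
This completes the proof of Theorem 3. ∎

### 5.5 Proof of Theorem 4

(i) If $W$ consists of one edge of level $1$, then $(1,0,\dots,0)\in\Gamma(\Phi,W)$. So $\kappa\ge0$, and clearly $\kappa\le d-1$. By (1), $w^\Phi_i\le w_i$ for all $i$, so every $w\in\Gamma(\Phi,W)$ satisfies $w^\Phi=w$. Such a $w$ is determined by the coordinates $w_{j_\Phi(e)}$, $e\in W$. Hence $\dim\Gamma(\Phi,W)\le s+1$.

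If $v$ has degree $d$, then every $j_\Psi$ is a bijection from the edges at $v$ onto $\{1,\dots,d\}$. Let $k=\min(s+1,d)$ and $W=\{e:j_\Phi(e)\le k\}$. If $w$ is ordered and $w_i=0$ for $i>k$, then
$$\|w^\Psi\|\ge\sum_{e\in W}w^\Psi_{j_\Psi(e)}\ge\sum_{e\in W}w_{j_\Phi(e)}=\|w\| .$$
So the cone has dimension at least $k$.

(ii) Let $W$ consist of all the edges at $v$, and let $\Phi=(F_i)$ and $\Psi=(G_i)$. Since $\dim G_{i-1}>\dim F_i$, some edge $e$ at $v$ lies in $G_{i-1}$ but not in $F_i$. Then $j_\Psi(e)\ge i\ge j_\Phi(e)$, so $w_i^\Psi\ge w_i$. Every ordered vector is therefore in $\Gamma(\Phi,W)$.

(iii) If $\dim\Gamma(\Phi,W)\ge2$, the cone contains some $w$ with $w_2>0$. Suppose that a facet through $v$ contains no edge of $W$. A flag $\Psi$ through this facet then gives $\|w^\Psi\|\le w_1<\|w\|$, a contradiction.

Conversely, suppose that every facet through $v$ contains an edge of $W$. Then $k(\Psi):=\max_{e\in W}j_\Psi(e)\ge2$ for every flag $\Psi$ at $v$. Fix $e^*\in W$. Some facet through $v$ does not contain $e^*$, so there are flags in which $e^*$ has level $1$. Among them, let $\Phi$ minimize $k(\Phi)$. For $a\ge d$, let
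$$w=(a,1,\dots,1,0,\dots,0),$$
with $k(\Phi)-1$ ones. If $j_\Psi(e^*)=1$, then $\|w^\Psi\|\ge a+k(\Psi)-1\ge\|w\|$. Otherwise $\|w^\Psi\|\ge2a\ge\|w\|$. So $w\in\Gamma(\Phi,W)$ for all $a\ge d$, and the cone has dimension at least $2$.

(iv) By Euler's formula, the smallest degree is $3$, $4$ or $5$. The first row follows from (i). At a vertex of degree $g$, the smallest number of edges as in (iii) is $\lceil g/2\rceil$. This locates all the zeros of the table. It remains to show that, in the last two rows, $\kappa=2$ if and only if $s\ge3$.

Let $v$ have degree $g\ge4$. Number its edges $e_1,\dots,e_g$ cyclically, so that $F_2=e_1$ and $F_1$ contains $e_1$ and $e_2$. Then $e_1$ has level $3$, $e_2$ has level $2$, and the others have level $1$.

If $\dim\Gamma(\Phi,W)=3$, the cone contains some $w$ with $w_1>w_2>w_3>0$. The identity $w^\Phi=w$ forces $e_1,e_2\in W$. If $e_3\notin W$, consider the flag $\Psi$ through $e_3$ and the facet containing $e_2$ and $e_3$. It has $\|w^\Psi\|\le w_1+w_2<\|w\|$, which is impossible. So $e_3\in W$, and in the same way $e_g\in W$. Hence $\#W\ge4$ and $s\ge3$.

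Conversely, let $s\ge3$. If $g=4$, apply (ii). If $g=5$, let $W$ consist of all the edges at $v$ except $e_4$. Each facet through $e_4$ contains $e_3$ or $e_5$, and these have level $1$, like $e_4$. So for a flag $\Psi$ whose edge is not $e_4$, the vector $w^\Psi$ is the same as in (ii). For a flag whose edge is $e_4$, we have $w^\Psi=(w_1,w_1,0)$. Thus $\Gamma(\Phi,W)$ contains all ordered $w$ with $w_1\ge w_2+w_3$, and it has dimension $3$. ∎
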